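# A short derivation of the influence function of resistant estimators in generalized linear models with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianco, Boente and Rodrigues (2013) obtained the influence functions of two families of robust estimators for generalized linear models with responses missing at random. We give one short proof for both families. A single expansion shows that the contaminated estimating equation has roots near the true parameter and gives their derivative, without computing any derivative in the nuisance parameters. The proof requires differentiation under the expectation, which the original argument uses tacitly, or else a local domination condition. An example shows that the formula is false if no such condition is imposed. Under domination, the nuisance functionals need only be continuous along the contamination path. We also give a brief proof of strong consistency, adding to the published hypotheses an integrable envelope and a well-separated minimum.

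*AMS subject classifications:* 62F35, 62F10

*Keywords:* Conditional Fisher-consistency; Generalized linear models; Influence function; Missing data; Robust estimation

## 1. Introduction

A few atypical observations can ruin the maximum likelihood fit of a generalized linear model. For complete samples, resistant alternatives were given by Künsch et al. [8], Bianco and Yohai [3] and Cantoni and Ronchetti [4], among others. Bianco, Boente and Rodrigues [2] treated responses missing at random. Their *simplified* estimator uses the complete cases, while their *propensity score* estimator weights each complete case by the inverse of its estimated probability of being observed. Their two theorems, Theorems 4.1 and 4.2 in [2], give the influence functions of these procedures and are our main subject.

In [2], each theorem is obtained by differentiating the contaminated estimating equation. The chain rule produces four terms in one case and five in the other. The nuisance terms call for extra derivatives and a moment condition, and they turn out to be zero. The computation also presupposes that the root is differentiable in the amount of contamination, which is part of the assertion. The usual way to make it rigorous is the implicit function theorem. The closest general treatment we know, by Fasano et al. [5], stacks the regression and nuisance equations into one smooth system, and requires a continuous functional and a dominated joint Jacobian with non-singular expectation.

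We use conditional Fisher-consistency before differentiating. The nuisance terms then never appear, and the two estimators need no separate treatment. The estimating equation becomes a fixed point equation for a map that is constant to first order. One inequality for this map gives both the existence of a root and the bound that yields its derivative.

The ingredients are classical. Conditional Fisher-consistency comes from [8]. That a first step has no first-order effect when the consistency of the second step does not depend on it is explained by Newey and McFadden [9, Section 6]. Brouwer's theorem was applied to likelihood equations by Aitchison and Silvey [1] and to implicit functions by Halkin [6]. Absorbing a remainder to get a rate is a usual step for M-estimators, see [7,10]. Our contribution is to arrange these ideas into one brief and complete proof, and to identify the unstated conditions that the results of [2] need.

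Section 2 recalls the estimators. Their consistency is discussed in Section 3, and the main theorem is stated in Section 4, which does not depend on Section 3. Section 5 contains some final comments. The proofs of the two results are in the Appendix.

## 2. The robust estimators

Let $\mathbf z_i=(y_i,\mathbf x_i,\delta_i)$, $1\le i\le n$, be independent copies of $\mathbf z=(y,\mathbf x,\delta)\sim F$. Here $\mathbf x\in\mathbb R^k$, and $y|\mathbf x$ follows a generalized linear model with regression parameter $\boldsymbol\beta$ and nuisance parameter $\tau$ in an open set $\mathcal T\subset\mathbb R$. The response is observed when $\delta=1$ and missing when $\delta=0$, and

$$P(\delta=1\mid y,\mathbf x)=p(\mathbf x).\tag{1}$$

Expectations without a subscript are taken under $F$. Given a loss $\rho$ and a weight function $w_1$, put $f_{\mathbf b,t}(\mathbf z)=\delta\rho(y,\mathbf x^{\mathrm T}\mathbf b,t)w_1(\mathbf x)$ and

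$$L_n(\mathbf b)=\frac1n\sum_{i=1}^n\frac{f_{\mathbf b,\widehat\tau}(\mathbf z_i)}{\widehat q(\mathbf x_i)},\qquad L(\mathbf b,t)=\mathbb E\,\frac{f_{\mathbf b,t}(\mathbf z)}{q(\mathbf x)},$$

where $\widehat\tau$ estimates $\tau$. Both proposals of [2] are minimizers $\widehat{\boldsymbol\beta}$ of $L_n$. The simplified estimator has $q=\widehat q\equiv1$. The propensity score estimator has $q=p$ and $\widehat q=\widehat p$, an estimator of $p$.

In the parametric case we write $q(\mathbf x)=G(\mathbf x,\boldsymbol\lambda)$ and $\widehat q(\mathbf x)=G(\mathbf x,\widehat{\boldsymbol\lambda})$, with $G$ positive and continuous. This includes the simplified estimator, for which $G\equiv1$.

## 3. Consistency results

Let $\mathcal S$ be the intersection of the supports of $w_1$ and $\mathbf x$. Write $\mathcal F=\{f_{\mathbf b,t}:\mathbf b\in\mathbb R^k,\,t\in\mathcal T\}$ and $R=\sup_{f\in\mathcal F}|f|$, and let $F_n$ be the empirical distribution. Consider the following assumptions.

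**C1.** The loss $\rho$ is continuous. Either (a) the bracketing numbers $N_{[\,]}(\epsilon,\mathcal F,L^1(F))$ are finite for all $\epsilon>0$, or (b) the covering numbers satisfy $\log N(\epsilon,\mathcal F,L^1(F_n))=o_P(n)$ for all $\epsilon>0$.

**C2.** $\widehat\tau\to\tau$ a.s., and $\sup_{\mathbf b}|L(\mathbf b,t)-L(\mathbf b,\tau)|\to0$ as $t\to\tau$.

**C3.** $\inf_{\mathcal S}q>0$. Either (a) $\sup_{\mathcal S}|\widehat q-q|\to0$ a.s., or (b) $\widehat q$ is parametric and $\widehat{\boldsymbol\lambda}\to\boldsymbol\lambda$ a.s.

**C4.** $\mathbb ER<\infty$. In case **C3**(b), also $\mathbb E\big[R\sup_{\|\boldsymbol\ell-\boldsymbol\lambda\|\le s}1/G(\mathbf x,\boldsymbol\ell)\big]<\infty$ for some $s>0$.

**C5.** $\inf_{\|\mathbf b-\boldsymbol\beta\|\ge r}L(\mathbf b,\tau)>L(\boldsymbol\beta,\tau)$ for every $r>0$.

**Proposition 3.1.** *Under **C1**–**C5**, $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$ a.s., for both the simplified and the propensity score estimators.*

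**Remark 3.1.** Assumptions **C1**–**C3** follow from those of Propositions 3.1 and 3.2 in [2]. The other two are not listed there.

Assumption **C4** is the envelope hypothesis of the standard uniform laws of large numbers that [2] invokes. Its first part is automatic under **C1**(a). Both parts hold if $\rho$ is bounded and $w_1$ is bounded with compact support.

Assumption **C5** replaces the uniqueness of the minimum assumed in [2]. The proofs there end with Huber's theorem [7], which has its own hypothesis at infinity. Uniqueness alone is not enough, as the next example shows.

**Example 3.1.** Take $k=1$, $\mathbf x=\delta=w_1\equiv1$ and the logistic model with $\beta=0$. Let

$$\rho(y,u)=u^2e^{-u^2}+(2y-1)(u-1)_+e^{-u}.$$

This loss is bounded and $y$ takes two values, so **C1**–**C4** hold. The only minimizer of $L(u)=u^2e^{-u^2}$ is $0$. Now $L_n(u)\ge0$ for $u\le1$, whereas $L_n(u)<0$ for large $u$ whenever $\sum_{i\le n}(2y_i-1)<0$. Almost surely this happens infinitely often, and for each such $n$ we have $\widehat\beta>1$.

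**Remark 3.2.** The proof of Proposition 3.1 is the classical comparison argument of [10, Theorem 5.7]. The saving over [2] is that $\widehat q$ is removed first, so that one uniform law, for a class not indexed by $\boldsymbol\lambda$, covers every case. Huber's theorem, the bounded variation of the propensity link and equicontinuity in $\boldsymbol\lambda$ are not used.

## 4. Influence functions

As in [2, Section 4], the function $q$ is now parametric. Write $\boldsymbol\eta=(\tau,\boldsymbol\lambda)$ for the nuisance parameters and $\boldsymbol\xi=(t,\boldsymbol\ell)$ for a generic value. With $\Psi=\partial\rho/\partial u$ and $\chi=\partial\Psi/\partial u$, define

$$\boldsymbol\psi(\mathbf z,\mathbf b,\boldsymbol\xi)=\frac{\delta\,w_1(\mathbf x)}{G(\mathbf x,\boldsymbol\ell)}\Psi(y,\mathbf x^{\mathrm T}\mathbf b,t)\,\mathbf x,\qquad \dot{\boldsymbol\psi}(\mathbf z,\mathbf b,\boldsymbol\xi)=\frac{\delta\,w_1(\mathbf x)}{G(\mathbf x,\boldsymbol\ell)}\chi(y,\mathbf x^{\mathrm T}\mathbf b,t)\,\mathbf x\mathbf x^{\mathrm T}.$$

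Let $\mathbf m(\mathbf b,\boldsymbol\xi)=\mathbb E\,\boldsymbol\psi(\mathbf z,\mathbf b,\boldsymbol\xi)$ and $\mathbf M=\mathbb E\,\dot{\boldsymbol\psi}(\mathbf z,\boldsymbol\beta,\boldsymbol\eta)$. By (1), for the simplified and propensity score estimators $\mathbf M$ equals, respectively,

$$\mathbf A=\mathbb E\big[\chi(y,\mathbf x^{\mathrm T}\boldsymbol\beta,\tau)w_1(\mathbf x)p(\mathbf x)\mathbf x\mathbf x^{\mathrm T}\big],\qquad \mathbf A_{\mathrm P}=\mathbb E\big[\chi(y,\mathbf x^{\mathrm T}\boldsymbol\beta,\tau)w_1(\mathbf x)\mathbf x\mathbf x^{\mathrm T}\big].$$

Fix $\mathbf z_0=(y_0,\mathbf x_0,\delta_0)$ and let $F_\epsilon=(1-\epsilon)F+\epsilon\Delta_{\mathbf z_0}$, where $\Delta_{\mathbf z_0}$ is the point mass at $\mathbf z_0$. Denote by $\boldsymbol\eta_\epsilon=(\tau(F_\epsilon),\boldsymbol\lambda(F_\epsilon))$ the value of the nuisance functionals, with $\boldsymbol\lambda(\cdot)$ constant in the simplified case. The regression functional satisfies $\boldsymbol\beta(F)=\boldsymbol\beta$, and $\boldsymbol\beta(F_\epsilon)$ solves

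$$\boldsymbol\Phi_\epsilon(\mathbf b):=(1-\epsilon)\,\mathbf m(\mathbf b,\boldsymbol\eta_\epsilon)+\epsilon\,\boldsymbol\psi(\mathbf z_0,\mathbf b,\boldsymbol\eta_\epsilon)=\mathbf 0.\tag{2}$$

Its influence function is $\mathrm{IF}(\mathbf z_0,\boldsymbol\beta,F)=\lim_{\epsilon\downarrow0}(\boldsymbol\beta(F_\epsilon)-\boldsymbol\beta)/\epsilon$. We write $\boldsymbol\beta_{\mathrm P}$ for the propensity score functional when the two must be distinguished. The assumptions are as follows.

**N1.** $\Psi(y,u,t)$ and $\chi(y,u,t)$ are continuous in $(u,t)$.

**N2.** The matrix $\mathbf M$ exists and is non-singular.

**N3.** $\mathbb E\big[\Psi(y,\mathbf x^{\mathrm T}\boldsymbol\beta,t)\mid\mathbf x\big]=0$ for every $t\in\mathcal T$.

**N4.** The expectation $\mathbf m$ exists on a ball $U$ centred at $(\boldsymbol\beta,\boldsymbol\eta)$, and one of the following holds.

- (a) $\boldsymbol\eta_\epsilon-\boldsymbol\eta=O(\epsilon)$, and $\mathbf m$ is continuous on $U$ and differentiable at the point $(\boldsymbol\beta,\boldsymbol\eta)$, where $\partial\mathbf m/\partial\mathbf b=\mathbf M$.
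- (b) $\boldsymbol\eta_\epsilon\to\boldsymbol\eta$ as $\epsilon\downarrow0$, and $\mathbb E\sup_{(\mathbf b,\boldsymbol\xi)\in U}\|\dot{\boldsymbol\psi}(\mathbf z,\mathbf b,\boldsymbol\xi)\|<\infty$.

**Remark 4.1.** Assumption **N1** is weaker than H1 in [2], while **N2** is H2 or H5, and **N3** is H3. The differentiability of $G$ in H4 and the moment condition H6 are not assumed.

Case **N4**(a) is the setting of [2]. The bound $O(\epsilon)$ follows from the existence of the nuisance influence functions, which is assumed there. The differentiability of $\mathbf m$, with $\partial\mathbf m/\partial\mathbf b=\mathbf M$, is what those proofs use when they apply the chain rule under the expectation. The continuity of $\mathbf m$ serves only to produce a root near $\boldsymbol\beta$, which [2] takes for granted.

Case **N4**(b) is the usual domination condition, as in [5, Condition 4]. It allows nuisance functionals that have no influence function.

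**Theorem 4.1.** *Assume (1) and **N1**–**N4**. There is $r>0$ such that, for all small $\epsilon>0$, Eq. (2) has a solution in the ball $\|\mathbf b-\boldsymbol\beta\|\le r$, and every choice $\mathbf b_\epsilon$ of solutions in this ball satisfies*

$$\lim_{\epsilon\downarrow0}\frac{\mathbf b_\epsilon-\boldsymbol\beta}{\epsilon}=-\mathbf M^{-1}\boldsymbol\psi(\mathbf z_0,\boldsymbol\beta,\boldsymbol\eta).$$

*In particular, suppose that for small $\epsilon$ the solution of (2) is unique or, more generally, that the functional selects a solution in this ball. Then its influence function exists and, for the two estimators respectively,*

$$\mathrm{IF}(\mathbf z_0,\boldsymbol\beta,F)=-\delta_0\,\Psi(y_0,\mathbf x_0^{\mathrm T}\boldsymbol\beta,\tau)\,w_1(\mathbf x_0)\,\mathbf A^{-1}\mathbf x_0,\tag{3}$$

$$\mathrm{IF}(\mathbf z_0,\boldsymbol\beta_{\mathrm P},F)=-\frac{\delta_0}{p(\mathbf x_0)}\,\Psi(y_0,\mathbf x_0^{\mathrm T}\boldsymbol\beta,\tau)\,w_1(\mathbf x_0)\,\mathbf A_{\mathrm P}^{-1}\mathbf x_0.\tag{4}$$

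**Remark 4.2.** Formulas (3) and (4) are the conclusions of Theorems 4.1 and 4.2 in [2], where the functional is defined as *the* solution of (2). When there are several solutions, our proviso loses nothing: a selection that leaves the ball along a sequence $\epsilon\downarrow0$ has no influence function.

The proof never uses that $\tau$ is the true value. If $\tau(F)\ne\tau$, the theorem therefore holds with $\tau(F)$ in place of $\tau$ throughout, including in **N2** and **N4**.

Without a condition such as **N4**, the formulas can fail even for a smooth score and a unique root.

**Example 4.1.** Take $k=1$, $\mathbf x=\delta=w_1\equiv1$ and $y$ standard exponential. This is the log-Gamma model with $\beta=0$ and known shape $1$. Let

$$\Psi(y,u)=1-ye^{-u}+u^3e^{(1-u^2)y}.$$

Then $\Psi(y,0)=1-y$ and $\chi(y,0)=y$, so H1–H3 of [2] hold with $\mathbf A=1$. Integration gives $m(u)=1-e^{-u}+u$, so $m'(0)=2$. The loss $\int_0^u\Psi(y,s)\,ds$ has expectation $u+e^{-u}-1+u^2/2$, whose only minimizer is $0$.

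Fix $y_0>0$ and $\delta_0=1$. The function $u^3e^{(1-u^2)y_0}$ has derivative bounded in absolute value by some $C$. Hence $\Phi_\epsilon'\ge1-\epsilon-C\epsilon$, and (2) has exactly one solution for small $\epsilon$. Since $\Phi_\epsilon(u)$ is smooth in $(\epsilon,u)$, this solution has derivative $-\Psi(y_0,0)/m'(0)=(y_0-1)/2$ at $\epsilon=0$. Formula (3) gives $y_0-1$ instead. For the propensity score functional with $p=G\equiv1/2$ both values are doubled, so (4) fails too.

### 4.1. The log-Gamma and Poisson models

For the weighted deviance-based estimators of [2], the domination in **N4**(b) can be checked directly. Let $w_1$ be bounded with compact support. It then suffices to bound $\Psi$ and $\chi$ uniformly in $y$, for $(u,t)$ in compact sets.

In the log-Gamma model the bisquare loss is, up to a constant factor,

$$\rho(y,u,t)=1-\big(1-d(\log y-u)/c(t)^2\big)_+^3,\qquad d(s)=e^s-s-1.$$

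Suppose that the tuning function $c$ is positive and continuous. As a function of $\log y-u$, the loss is twice continuously differentiable and constant outside a bounded interval, locally uniformly in $t$. Thus **N1** and the domination hold.

In the Poisson model with log link and the loss of [3], $\Psi(y,u)$ is $g(y,u)$ minus the mean of $g(\cdot,u)$ under the Poisson law with parameter $e^u$, where

$$g(y,u)=\big(1-d(y,u)/c\big)_+(e^u-y),\qquad d(y,u)=y\log y-y+e^u-yu.$$

As $u$ ranges over a compact set, only finitely many counts $y$ satisfy $d(y,u)\le c$. So $\Psi$ is continuous and piecewise continuously differentiable in $u$, with the required bounds. Its corners lie in the locally finite set $\mathcal C=\{u:d(j,u)=c\text{ for some count }j\}$.

Corners are excluded by **N1**, and by H1 in [2]. However, in case (b) our proof uses the smoothness of $\Psi$ only through the mean value inequality and the almost sure continuity of $\chi(y,\cdot)$ at $\mathbf x^{\mathrm T}\boldsymbol\beta$. Taking $\chi$ to be the right derivative, it therefore also applies to this score whenever $P(\mathbf x^{\mathrm T}\boldsymbol\beta\in\mathcal C)=0$.

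## 5. Concluding remarks

Both influence functions follow from the fact that $\boldsymbol\beta$ solves the uncontaminated equation for every nearby value of the nuisance parameters. Starting from this fact replaces two chain rule computations, and the differentiability of the root that they presuppose, by expansion (6) and inequality (7) below.

The statements in [2] cannot be proved from their listed hypotheses alone. By Example 4.1, the influence function formulas need some justification for differentiating under the expectation. By Example 3.1, consistency needs some control at infinity.

## Appendix

**Proof of Proposition 3.1.** We use the Glivenko–Cantelli theorems [11, Theorems 2.4.1 and 2.4.3]. They state that, for a suitably measurable class with an integrable envelope satisfying either entropy condition in **C1**, sample means converge to expectations uniformly over the class, almost surely. Here measurability follows from continuity in $(\mathbf b,t)$.

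The functions in $\mathcal F$ vanish a.s. off $\mathcal S$. Multiplying them by the bounded function $1_{\mathcal S}/q$ enlarges envelopes, bracket widths and $L^1$ distances by at most a constant factor. Therefore

$$V_n=\sup_{\mathbf b,t}\Big|\frac1n\sum_{i=1}^n\frac{f_{\mathbf b,t}(\mathbf z_i)}{q(\mathbf x_i)}-L(\mathbf b,t)\Big|\to0\quad\text{a.s.}$$

Next, $W_n=n^{-1}\sum_iR(\mathbf z_i)\,|1/\widehat q(\mathbf x_i)-1/q(\mathbf x_i)|\to0$ a.s. Under **C3**(a), this holds because $1/\widehat q\to1/q$ uniformly on $\mathcal S$ and $\mathbb ER<\infty$. Under **C3**(b), the strong law gives, for every large integer $j$,

$$\limsup_nW_n\le\mathbb E\Big[R\sup_{\|\boldsymbol\ell-\boldsymbol\lambda\|\le1/j}\big|1/G(\mathbf x,\boldsymbol\ell)-1/G(\mathbf x,\boldsymbol\lambda)\big|\Big]\quad\text{a.s.}$$

The right side tends to $0$ as $j\to\infty$, by **C4** and dominated convergence.

Since $L_n(\widehat{\boldsymbol\beta})\le L_n(\boldsymbol\beta)$, the triangle inequality and **C2** give

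$$L(\widehat{\boldsymbol\beta},\tau)-L(\boldsymbol\beta,\tau)\le2\Big(W_n+V_n+\sup_{\mathbf b}|L(\mathbf b,\widehat\tau)-L(\mathbf b,\tau)|\Big)\to0\quad\text{a.s.}$$

By **C5**, $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$ a.s. □

**Proof of Theorem 4.1.** Conditioning on $\mathbf x$ and using (1) and **N3**, we get $\mathbf m(\boldsymbol\beta,\boldsymbol\xi)=\mathbf 0$ for all $\boldsymbol\xi$ near $\boldsymbol\eta$. It follows that, as $(\mathbf h,\epsilon)\to(\mathbf 0,0)$,

$$\mathbf m(\boldsymbol\beta+\mathbf h,\boldsymbol\eta_\epsilon)=\mathbf M\mathbf h+o(\|\mathbf h\|+\epsilon).\tag{5}$$

Under **N4**(a), this is the definition of differentiability, since $\mathbf m(\boldsymbol\beta,\cdot)$ vanishes and $\boldsymbol\eta_\epsilon-\boldsymbol\eta=O(\epsilon)$. Under **N4**(b), the mean value inequality gives

$$\|\mathbf m(\boldsymbol\beta+\mathbf h,\boldsymbol\eta_\epsilon)-\mathbf m(\boldsymbol\beta,\boldsymbol\eta_\epsilon)-\mathbf M\mathbf h\|\le\|\mathbf h\|\;\mathbb E\sup_{0\le s\le1}\|\dot{\boldsymbol\psi}(\mathbf z,\boldsymbol\beta+s\mathbf h,\boldsymbol\eta_\epsilon)-\dot{\boldsymbol\psi}(\mathbf z,\boldsymbol\beta,\boldsymbol\eta)\|,$$

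and the expectation tends to $0$ by **N1** and dominated convergence. Domination also makes $\mathbf m$ Lipschitz in $\mathbf b$ on $U$, so in both cases $\mathbf m$ is continuous in $\mathbf b$ there.

Put $\mathbf v=-\mathbf M^{-1}\boldsymbol\psi(\mathbf z_0,\boldsymbol\beta,\boldsymbol\eta)$ and $T_\epsilon(\mathbf h)=\mathbf h-\mathbf M^{-1}\boldsymbol\Phi_\epsilon(\boldsymbol\beta+\mathbf h)$. Then $\boldsymbol\beta+\mathbf h$ solves (2) if and only if $T_\epsilon(\mathbf h)=\mathbf h$. By (5) and the continuity of $\boldsymbol\psi(\mathbf z_0,\cdot,\cdot)$,

$$T_\epsilon(\mathbf h)=\epsilon\mathbf v+o(\|\mathbf h\|+\epsilon).\tag{6}$$

Hence, with $K=\|\mathbf v\|+1/2$, there is $r>0$ such that, for all small $\epsilon$, the map $T_\epsilon$ is continuous on the ball $\|\mathbf h\|\le r$ and satisfies there

$$\|T_\epsilon(\mathbf h)\|\le\tfrac12\|\mathbf h\|+K\epsilon.\tag{7}$$

Once $K\epsilon\le r/2$, inequality (7) shows that $T_\epsilon$ maps this ball into itself. A continuous self-map of a closed Euclidean ball has a fixed point, by Brouwer's theorem, so a solution exists.

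By (7) again, every fixed point $\mathbf h_\epsilon$ in the ball satisfies $\|\mathbf h_\epsilon\|\le2K\epsilon$. Then (6) reads $\mathbf h_\epsilon=\epsilon\mathbf v+o(\epsilon)$, which is the stated limit. Taking $G\equiv1$ gives (3), and taking $G(\cdot,\boldsymbol\lambda)=p$ gives (4). □
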